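# Online Binary Space Partitioning Forests without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li and Sisson showed that the online BSP-Forest is universally consistent, and minimax optimal for Lipschitz regression, when the data are i.i.d. We remove the independence assumption. With the same estimator and budget conditions, consistency holds for every stationary stream with martingale-difference noise, without mixing or ergodicity. For non-stationary streams of distinct points, we determine exactly when the time-averaged risk vanishes: the forest succeeds whenever any rule does, and the budgets with this property are characterised by one additional condition. Over stationary streams, the best worst-case rate for $s$-Hölder regression, $s\le1$, is $(\log n/n)^{2s/(2s+d)}$ for any number of trees. A variant with local budgets removes the logarithm, and its cumulative risk is minimax, up to a constant, on every individual feature sequence.

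## 1 Introduction

The Binary Space Partitioning (BSP)-Tree Process [7] divides a convex domain by random oblique cuts until a budget is spent. Fan, Li and Sisson [8] built an online forest from it by letting the budget $\tau_n$ grow with the sample size. Their Theorem 2 states that the classification error converges to the Bayes error if $\tau_n\to\infty$ and $\tau_n^d/n\to0$. Their Theorem 3 gives the rate $n^{-2/(d+2)}$ for Lipschitz regression.

Two questions arise when this forest is run on a data stream. (1) *Consistency:* the proofs need i.i.d. data, whereas streams drift, arrive in bursts and depend on their own past. For which streams is the forest consistent? (2) *Rates:* does the minimax rate survive, and can a forest be optimal for the particular stream that it receives?

In this paper we answer both questions. We measure the error at the next point of the stream, which for i.i.d. data is the risk of [8].

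*(i) Consistency.* The theorem of [8] holds for all stationary streams (Theorem 1). Without stationarity, a condition on the one-dimensional marginals suffices for the time-averaged risk to vanish. For streams of distinct points, no rule can do without this condition. We also find necessary and sufficient conditions on the budget (Theorem 2).

*(ii) Rates.* We determine the worst-case risk over stationary streams, up to constants, for every budget and forest size (Theorem 3). We then find the minimax cumulative risk of every feature sequence and attain it by changing only the stopping rule of the trees (Theorem 4).

All proofs are in the appendices.

## 2 The BSP-Tree Process

Let $d\ge2$. For each coordinate pair $a<b$, give the hyperplanes $\{x:x_a\cos\theta+x_b\sin\theta=u\}$ the measure $d\theta\,du$ on $(0,\pi]\times\mathbb R$. Let $\Lambda$ be the sum of these measures, and let $\Lambda[K]$ be the mass of the hyperplanes that hit $K$. For convex $K$, this is the sum of the perimeters of its two-dimensional coordinate projections. Hence
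$$\Lambda[\text{axis-parallel cube of side }h]=2d(d-1)h,\qquad \Lambda[\text{segment }xx']\ge2|x-x'|.\tag{1}$$

The process starts from $[0,1]^d$. Each block $B$ is cut independently at rate $\Lambda[B]$, by a hyperplane drawn from $\Lambda$ conditioned to hit $B$. Write $\mathcal P(\tau)$ for the partition at budget $\tau$, and $B_\tau(x)$ for its block containing $x$. A convex subset $K$ of the cube is still uncut with probability $e^{-\tau\Lambda[K]}$.

Let $\mathcal D_j$ be the dyadic partition of $[0,1]^d$ into cubes of side $2^{-j}$. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and on the parameters $p,s,L$ where these appear.

**Lemma 1** (Block geometry). *If $2^j\le1+\tau<2^{j+1}$, $Q\in\mathcal D_j$ and $p\ge0$, then*
$$\mathbb E\sum_{B\in\mathcal P(\tau):\,B\cap Q\ne\emptyset}(1+2^j\operatorname{diam}B)^p\le C.$$
*In particular, $\mathbb E|\mathcal P(\tau)|\le C(1+\tau)^d$ and $\mathbb E(\operatorname{diam}B_\tau(x))^p\le C(1+\tau)^{-p}$. Between budgets $0<\tau\le\tau'$, the block of $x$ is cut at most $C\log(\tau'/\tau)$ times in expectation.*

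## 3 Online BSP-Forests on Dependent Streams

We observe $(X_t,Y_t)\in[0,1]^d\times\mathbb R$ for $t\ge1$, with $\mathbb EY_t^2<\infty$. Let $\mathcal F_{t-1}$ be generated by $X_{1:t}$ and $Y_{1:t-1}$. Throughout, we assume that for a Borel function $f$,
$$Y_t=f(X_t)+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0.\tag{2}$$
Every i.i.d. stream satisfies (2). Features may depend on earlier labels, so nonlinear autoregressions are included. The $M$ trees are i.i.d. and independent of the stream.

**Empirical label distribution:** Fix budgets $0<\tau_1\le\tau_2\le\cdots$. At time $t$, a tree outputs the mean of the earlier labels in $B_{\tau_t}(X_t)$, or $0$ if there are none. The forest outputs the average $\hat Y_t$ over its trees. This is the estimator analysed in the proofs of [8]. Its risk is
$$r_t=\mathbb E(\hat Y_t-f(X_t))^2.$$
We prove all upper bounds for one tree. By convexity, they then hold for every $M$.

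For labels $\pm1$, each tree votes for the sign of its output and the forest takes the majority. Let $\ell_t$ be its error probability, and let $\ell_t^*=\mathbb E(1-|f(X_t)|)/2$ be the Bayes error. Disagreeing with the sign of $f(X_t)$ costs $|f(X_t)|$. A tree disagrees only if its output is off by at least $|f(X_t)|$, and the forest disagrees only if at least half of the trees do. So, with $r_t$ the risk of one tree,
$$0\le\ell_t-\ell_t^*\le2\sqrt{r_t}.\tag{3}$$

**Universal consistency:** The following lemma replaces the exchangeability argument of the i.i.d. proof. It assumes nothing about the features.

**Lemma 2** (Moving windows). *Let $S\subset\{1,\dots,T\}$. For each $t\in S$, fix a budget $\tau(t)\in[\tau_-,\tau_+]$ and a starting time $1\le a_t\le\min S$. Let $\tilde Y_t$ be the mean of the $Y_u$ with $a_t\le u<t$ and $X_u\in B_{\tau(t)}(X_t)$, or $0$ if there are none. Put*
$$H=\sup_x\mathbb E\,\big|\{B_{\tau(t)}(x):t\in S\}\big|.$$
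*Let $g$ be $L_g$-Lipschitz, let $R\ge\sup|g|$, and put $h_u=|f-g|(X_u)+|\varepsilon_u|\mathbf 1\{|\varepsilon_u|>R\}$. Then, for every integer $k\ge1$,*
$$\mathbb E\sum_{t\in S}(\tilde Y_t-f(X_t))^2\le C\Big\{H\sum_{u\le T}\mathbb E\Big(h_u^2+\frac{\varepsilon_u^2}k\Big)+R^2k(1+\tau_+)^d+\frac{TL_g^2}{(1+\tau_-)^2}\Big\}.$$

**Theorem 1.** *If $\tau_n\to\infty$ and $\tau_n^d/n\to0$, then $r_n\to0$ for every stationary stream satisfying (2) and every $M$. For labels $\pm1$, the error $\ell_n$ converges to the Bayes error.*

Without stationarity, isolated times can be arbitrarily hard, so we average over time. Say that a rule *learns* a feature process if $n^{-1}\sum_{t\le n}r_t\to0$ for every stream that has this feature law, has labels in $[-1,1]$ and satisfies (2). Put $\mu_n(A)=n^{-1}\sum_{t\le n}\mathbb P(X_t\in A)$, and consider the condition

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mu_n(A_k)=0\quad\text{for all Borel sets }A_k\downarrow\emptyset.\tag{U}$$

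It places no restriction on dependence. It holds if the $X_t$ are identically distributed, or if they have uniformly bounded densities with respect to one finite measure.

For the budgets, put $\gamma_t=(\tau_1+\dots+\tau_t)/(t\tau_t)$ and consider:

- **(B1)** $\tau_t\to\infty$.
- **(B2)** $\tau_t^d/t\to0$.
- **(B3)** $\lim_{\delta\downarrow0}\limsup_n n^{-1}|\{t\le n:\gamma_t<\delta\}|=0$.

**Theorem 2.** *Fix $M\ge1$.*

*(a) Under (B1)–(B3), the online BSP-Forest learns every feature process satisfying (U).*

*(b) If the $X_t$ are almost surely distinct and (U) fails, then no online rule learns the process, even a randomised rule that knows its law.*

*(c) If any of (B1)–(B3) fails, then the forest fails to learn some process of distinct points that satisfies (U).*

Condition (B3) holds when $\tau_{2t}/\tau_t$ is bounded, so it covers the choice $\tau_t=t^{1/(d+2)}$ of [8]. It does not follow from (B1) and (B2). For a counterexample, let $\log\tau_t$ rise linearly by $r$ on $[n_r,2n_r]$, for a sparse sequence $n_r$, and stay constant elsewhere. Such a budget works for every stationary stream, yet fails on a learnable non-stationary one.

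**Convergence rates:** For $s\in(0,1]$ and $L>0$, let $\mathcal H(s,L)$ consist of the functions $f:[0,1]^d\to[-1,1]$ with $|f(x)-f(x')|\le L|x-x'|^s$. Let $\mathcal S$ be the class of stationary streams satisfying (2) with $f\in\mathcal H(s,L)$ and $\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$.

**Theorem 3.** *For all $n\ge2$, $M\ge1$ and $\tau=\tau_n>0$,*
$$\sup_{\mathcal S}r_n\asymp\min\Big\{1,\ \tau^{-2s}+\frac{\tau^d}n\log\Big(2+\frac n{\tau^d}\Big)\Big\},$$
*with constants depending only on $d,s,L$.*

The best budget is therefore $\tau_n\asymp(n/\log n)^{1/(2s+d)}$, and it gives the rate $(\log n/n)^{2s/(2s+d)}$. Arbitrary stationary dependence costs only a logarithm, but no choice of budget sequence or forest size avoids that cost.

**Local budgets:** The logarithm comes from bursts that enter an empty block. To remove it, we let the data in a block decide how far it is refined. Put $\mathcal P_j=\mathcal P(2^j-1)$ and $m_j=\lceil4^{js}\rceil$. At time $t\ge2$, a *local-budget tree* finds the largest $j$ such that the block of $X_t$ in $\mathcal P_j$ contains at least $m_j$ earlier points, and outputs the mean of their labels. At time $1$ it outputs $0$.

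For a sequence $x_{1:n}$ and a set $A$, let $n_A=|\{t\le n:x_t\in A\}|$. Define
$$\Psi(x_{1:n})=\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\min\{1,\,4^{-js}n_Q\}.$$
Level $j$ contributes at most $\min\{2^{jd},4^{-js}n\}$, so $\Psi\le Cn^{d/(2s+d)}$.

**Theorem 4.** *Let $s\in(0,1]$, $L>0$ and $M,n\ge1$.*

*(a) For every stream satisfying (2) with $f\in\mathcal H(s,L)$ and $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]\le1$, the local-budget forest has $\sum_{t\le n}r_t\le C\,\mathbb E\Psi(X_{1:n})$.*

*(b) Fix any sequence $x_{1:n}$ and any online rule, which may know $x_{1:n}$ in advance. There are $f\in\mathcal H(s,L)$ and independent labels $Y_t=\pm1$ with means $f(x_t)$ for which this rule has $\sum_{t\le n}r_t\ge c\,\Psi(x_{1:n})$.*

*(c) The local-budget forest learns every feature process satisfying (U).*

Thus $\Psi$ is, up to constants, the minimax cumulative risk of each individual sequence. The gain over a global budget can be polynomial. On the two-point stream of Appendix E with $s=1$, we have $\Psi=O(\log n)$, while the budget of [8] incurs cumulative risk at least $cn^{d/(d+2)}$.

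**Corollary 1.** *Let each local-budget tree forget its data just before time $t$ with probability $1/t$, independently of everything else. Then $r_n\le Cn^{-2s/(2s+d)}$ for every stationary stream as in Theorem 4(a).*

Indeed, the last restart is uniform on $\{1,\dots,n\}$. By stationarity, the risk of a tree at time $n$ equals its average risk over times $1,\dots,n$ without restarts. The resulting rate is already minimax for i.i.d. data [24].

## 4 Related Work

The analysis in [8] follows that of Mourtada, Gaïffas and Scornet [19] for Mondrian forests. Later work obtained higher-order rates [20], covered general oblique cuts [22], and developed inference [5] and pointwise bounds [1]. These results concern i.i.d. data. The bounds on block diameter and block count in Lemma 1 are known from O'Reilly and Tran [22]; we prove the weighted form that we need directly. Random forests for time series have been studied by Goehry [9] and by Davis and Nielsen [6], under assumptions that give mixing.

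Without mixing, there are well-known negative results. Nobel [21] showed that no regression estimate is consistent for all ergodic samples. Györfi, Morvai and Yakowitz [10] gave ergodic counterexamples for partitioning estimates. Those results concern integrated or almost sure error, whereas Theorem 1 concerns the mean error at the next point. Specially constructed forecasters are known to converge in mean for stationary ergodic series [18]. Theorem 1 shows that, under (2), ordinary block means do so. Its proof follows the approximation scheme of Stone [23], with a maximal inequality in place of symmetry.

The programme of learning whenever learning is possible is due to Hanneke [12]. Blanchard [2] and Blanchard and Jaillet [4] constructed rules that achieve this, also on streams with repeated points. Condition (U) is an in-expectation form of Hanneke's continuous submeasure condition. Theorem 2(b) adapts his necessity argument and the observation of Blanchard, Hanneke and Jaillet [3] that this condition differs from learnability only through duplicates. The new content of Theorem 2 is in parts (a) and (c).

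Worst-case time-averaged rates under arbitrary sampling go back to Kulkarni and Posner [16]. Tree-based methods appear in [15, 17]. Refining a cell once its count matches its scale is an idea of Hazan and Megiddo [14]. Theorem 4 adds a bound for random oblique partitions that is matched from below on every sequence. Its lower bound uses the classical link between cumulative risk and mutual information [13]. Averaging over starting times, as in Corollary 1, was used by Han, Jana and Wu [11] for Markov chains.

## 5 Conclusion & Future Work

The online BSP-Forest needs neither independence nor mixing. With budgets satisfying (B1)–(B3), it learns every learnable stream of distinct points. With local budgets, it is also minimax on each feature sequence.

Our bounds hold in expectation, and the stream may not react to the random trees. The local budget also uses the exponent $s$. It would be of interest to lift these restrictions, and to decide whether the second-order gain from averaging trees [20, 22] survives dependence.

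## A Proof of Lemma 1

For $Q,Q'\in\mathcal D_j$, let $K_\tau$ count the blocks that meet both closed cubes. The total number of blocks is dominated by a Yule process, so all expectations below are finite.

Consider a counted block. A cut of it raises $K_\tau$ by at most one, and does so only if the hyperplane hits $Q$. Every hyperplane that strictly separates $Q$ from $Q'$ hits the block, by convexity, and such a cut lowers $K_\tau$ by one.

A hyperplane separates the cubes if it hits a shortest segment between them and misses both. By (1), the separating hyperplanes have mass at least $2\operatorname{dist}(Q,Q')-2\Lambda[Q]$. Therefore
$$\frac d{d\tau}\mathbb EK_\tau\le\big(3\Lambda[Q]-2\operatorname{dist}(Q,Q')\big)\mathbb EK_\tau .$$
We have $\tau\Lambda[Q]\le C$, and $\tau\ge2^{j-1}$ when $j\ge1$. When $j=0$ the distance is zero. In both cases,
$$\mathbb EK_\tau\le C\exp(-2^j\operatorname{dist}(Q,Q')).$$

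Assign each block $B$ meeting $Q$ to a farthest cube $Q'$ that it meets. Then $\operatorname{diam}B\le2\operatorname{dist}(Q,Q')+4\sqrt d\,2^{-j}$. The expectation in the lemma is thus at most
$$C\sum_{Q'}(1+2^j\operatorname{dist}(Q,Q'))^p\,e^{-2^j\operatorname{dist}(Q,Q')}\le C.$$

Summing over $Q$ with $p=0$ bounds the number of blocks, and taking $Q\ni x$ bounds the diameter. At budget $u$, the block of $x$ is cut at expected rate $\mathbb E\Lambda[B_u(x)]\le C\,\mathbb E\operatorname{diam}B_u(x)\le C/u$. Integration gives the last claim. ∎

We also record a variant. For $B\in\mathcal P_j$, let $\kappa_B$ be its number of sub-blocks in $\mathcal P_{j+1}$. Let $\nu_B\le C(1+2^j\operatorname{diam}B)^d$ be the number of cubes of $\mathcal D_j$ that it meets. Start the argument above from $B$ and ignore the decreases. This shows that, given $\mathcal P_j$, each such cube $Q'$ meets at most $e^{2^j\Lambda[Q']}\le C$ sub-blocks in expectation. So $\mathbb E[\kappa_B\mid\mathcal P_j]\le C\nu_B$, and Lemma 1 gives
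$$\mathbb E\sum_{B\in\mathcal P_j:\,B\cap Q\neq\emptyset}\kappa_B\,\nu_B\,(1+2^j\operatorname{diam}B)^2\le C\qquad(Q\in\mathcal D_j).\tag{4}$$

## B Proof of Lemma 2

Let $N_t$ be the number of labels averaged in $\tilde Y_t$. Let $\bar h_t$ and $\bar\varepsilon_t$ be the corresponding means of $h_u$ and $\varepsilon_u$, with empty means equal to $0$. Considering the cases $N_t=0$, $1\le N_t<k$ and $N_t\ge k$ gives
$$|\tilde Y_t-f(X_t)|\le h_t+L_g\operatorname{diam}B_{\tau(t)}(X_t)+R\mathbf 1\{N_t<k\}+\bar h_t+|\bar\varepsilon_t|\mathbf 1\{N_t\ge k\}.$$
We bound the expected sum of squares of each term. The first is covered because $H\ge1$, and the second by Lemma 1.

Condition on the tree. Let $\mathcal B$ be the set of distinct blocks in the partitions $\mathcal P(\tau(t))$, $t\in S$. They are nodes of a binary tree, so $|\mathcal B|\le2|\mathcal P(\tau_+)|$. Fix $B\in\mathcal B$ and put $S_B=\{t\in S:B_{\tau(t)}(X_t)=B\}$.

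List the *visits* to $B$, that is, the times $u\le T$ with $X_u\in B$. If $t\in S_B$ is visit number $i+1$, then its window consists of the last $N_t$ of the first $i$ visits.

*Third term.* Since $a_t\le\min S$, the window of $t$ contains all earlier members of $S_B$. Hence $N_t<k$ for at most $k$ members of $S_B$. The expected total over $\mathcal B$ is at most $CR^2k(1+\tau_+)^d$.

*Fourth term.* The discrete Hardy–Littlewood maximal inequality states that, for $z_i\ge0$,
$$\sum_i\max_{1\le N\le i}\Big(\frac{z_{i-N+1}+\dots+z_i}N\Big)^2\le4\sum_iz_i^2.\tag{5}$$
So $\sum_{t\in S_B}\bar h_t^2\le4\sum_{u\le T}h_u^2\mathbf 1\{X_u\in B\}$.

*Fifth term.* Let $\xi_i$ be the noise at the $i$-th visit, with $\xi_i=0$ if there is no such visit. The event that time $u$ is the $i$-th visit lies in $\mathcal F_{u-1}$. Hence $(\xi_i)$ is a martingale difference sequence.

Let $l\le N<2l$ and $N\le i$. The sum $\xi_{i-N+1}+\dots+\xi_i$ is a difference of two partial sums of the terms indexed by $(i-2l,i]$. Doob's inequality gives
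$$\mathbb E\max_{l\le N<2l,\ N\le i}\Big(\frac{\xi_{i-N+1}+\dots+\xi_i}N\Big)^2\le\frac{16}{l^2}\sum_{i-2l<i'\le i}\mathbb E\xi_{i'}^2.$$
Sum over $i$ and over $l=k,2k,4k,\dots$. Still conditionally on the tree, we obtain
$$\mathbb E\sum_{t\in S_B}\bar\varepsilon_t^2\,\mathbf 1\{N_t\ge k\}\le\frac{64}k\sum_{u\le T}\mathbb E\big[\varepsilon_u^2\mathbf 1\{X_u\in B\}\big].$$

Finally, sum the last two bounds over $B$ and average over the tree. By independence, the expected number of blocks of $\mathcal B$ containing $X_u$, given the stream, is at most $H$. ∎

## C Proof of Theorem 1

Apply Lemma 2 with
$$S=\{n,\dots,2n-1\},\qquad T=2n-1,\qquad a_t=t-n+1,\qquad\tau(t)=\tau_n.\tag{6}$$
Then $H=1$. By stationarity, each of the $n$ terms on the left has expectation $r_n$. The budget conditions give
$$\limsup_n r_n\le C\big(\mathbb Eh_1^2+\mathbb E\varepsilon_1^2/k\big).$$
As $k,R\to\infty$, the right side tends to $C\,\mathbb E(f-g)^2(X_1)$. This can be made arbitrarily small, because Lipschitz functions are dense in $L^2$ of the law of $X_1$. The claim for classification follows from (3). ∎

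## D Proof of Theorem 2

**Lemma 3.** *Under (U), every Borel $f:[0,1]^d\to[-1,1]$ satisfies $\inf_g\limsup_n\int(f-g)^2d\mu_n=0$, where $g$ ranges over Lipschitz functions with $|g|\le1$.*

*Proof.* Continuous functions have this property, by uniform approximation. Suppose that each $f_i$ has it and that $f_i\to f$ pointwise. The sets $A_k=\bigcup_{i\ge k}\{|f_i-f|>\delta\}$ decrease to $\emptyset$, and $\int(f_k-f)^2d\mu_n\le\delta^2+4\mu_n(A_k)$. By (U), $f$ has the property too. A class of $[-1,1]$-valued functions that contains the continuous ones and is closed under pointwise limits contains all the Borel ones. ∎

**Part (a).** Fix $\delta\in(0,1)$. Apply Lemma 2 with $S=\{t\in(\delta n,n]:\gamma_t\ge\delta\}$, $T=n$, $a_t=1$, $\tau(t)=\tau_t$ and $R=2$. Then $h_u=|f-g|(X_u)$.

We first bound $H$. If $t\in S$, then $\sum_{u\le t}\tau_u/\tau_t\ge\delta t$. So at least $\delta t/2\ge\delta^2n/2$ indices $u\le n$ have $\tau_u\in I_t:=[\delta\tau_t/2,\tau_t]$.

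Choose the largest $t\in S$, then the largest member of $S$ whose budget lies below $I_t$, and so on. The chosen intervals are disjoint, so there are at most $2/\delta^2$ of them. They cover all budgets used in $S$. Lemma 1 gives
$$H\le H_\delta:=2\delta^{-2}\big(1+C\log(2/\delta)\big).$$

By (B1) and (B2),
$$\limsup_n\frac1n\sum_{t\in S}r_t\le CH_\delta\Big(\limsup_n\int(f-g)^2d\mu_n+\frac4k\Big).$$
Lemma 3 and $k\to\infty$ show that the left side is zero. Every other time has $r_t\le4$. By (B3), the limiting fraction of those times tends to $0$ as $\delta\downarrow0$.

**Part (b).** Take $A_k\downarrow\emptyset$ and $\eta>0$ with $\limsup_n\mu_n(A_k)>4\eta$ for all $k$. Choose increasing sequences $k_r$ and $n_r$ alternately, so that
$$\mu_{n_r}(A_{k_r})>4\eta,\qquad\mu_{n_r}(A_{k_{r+1}})<\eta.$$
The features are distinct, so there is $\delta_r>0$ such that $X_1,\dots,X_{n_r}$ are pairwise more than $\delta_r$ apart with probability at least $1-\eta$. Divide $A_{k_r}\setminus A_{k_{r+1}}$ into finitely many Borel pieces of diameter at most $\delta_r$. The expected number of pieces visited by time $n_r$ is at least $2\eta n_r$.

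Let $f$ be an independent fair sign on each piece and $1$ elsewhere, and set $Y_t=f(X_t)$. At the first visit to a piece, any rule is off by at least $1$ with probability at least $1/2$. Thus
$$\frac1{n_r}\sum_{t\le n_r}\mathbb P\big(|\hat Y_t-f(X_t)|\ge1\,\big|\,f\big)$$
lies in $[0,1]$ and has mean at least $\eta$. By the reverse Fatou lemma, its upper limit is at least $\eta$ for some fixed $f$.

**Part (c).** *Suppose (B1) fails.* The budgets are then bounded, so some small cube stays uncut forever with probability at least $1/2$. Let the features be i.i.d. uniform on this cube. Let $f=\pm1$ on its two halves, and let $Y_t=f(X_t)$. Given that a tree leaves the cube uncut, its output is independent of $f(X_t)$. Hence $\mathbb E[f(X_t)\hat Y_t]\le1/2$, and $r_t\ge1/4$ for all $t$.

*Suppose (B2) fails.* Then $\tau_n^d\ge\eta n$ for some $\eta>0$ and infinitely many $n$. Take i.i.d. uniform features and, independently of them, i.i.d. labels $\pm1$ with mean $1/2$. Write $\hat Y_t=\sum_uw_uY_u$, and let $N$ be the number of earlier points in the block of $X_t$ in the first tree. Given the features and the trees, the risk is
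$$\frac14\Big(1-\sum_uw_u\Big)^2+\frac34\sum_uw_u^2\ge\frac1{4M^2(1+N)}.$$
For such $n$ and $t\in[n,2n]$, Lemma 1 gives $\mathbb EN\le Ct/\tau_t^d\le C/\eta$. By Jensen's inequality, $r_t$ is bounded below on these intervals.

*Suppose (B3) fails.* There are $\eta>0$ and integers $0=n_1<n_2<\cdots$ such that, for $r\ge2$,
$$n_r\ge r^2(n_{r-1}+1),\qquad|\{t\le n_r:\gamma_t<r^{-2}\}|\ge\eta n_r.$$
Fix $0<b\le\tau_1/4$ with $e^{-2d(d-1)b}\ge0.9$, and put $\rho_t=b/\tau_t$.

Stage $r$ consists of the times in $(n_{r-1},n_r]$. For each stage, independently draw $Z_r$ uniformly from a regular rational grid spanning $[1/4,3/4]^d$ with mesh at most $\rho_{n_r}$. Define the features of stage $r$ as follows.

- If $r$ divides $t$, then $X_t$ is a *decoy*: the first unused rational point of $Z_r+[0,\rho_{n_r}]^d$ in a fixed enumeration.
- Otherwise $X_t$ is *ordinary*: $X_t=Z_r+\rho_tU_t$, with the $U_t$ independent and uniform on $[0,1]^d$.

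The points are almost surely distinct. Ordinary points have density at most $4^d$, and the decoy times have asymptotic density zero. So (U) holds. Let $f=1$ on rational points and $f=-1$ elsewhere, and set $Y_t=f(X_t)$.

Consider an ordinary time $t\in[n_r/r,n_r]$ with $\gamma_t<r^{-2}$. There are at least $(\eta-2/r)n_r$ such times. For large $r$, at least $t/(2r)$ decoys of stage $r$ precede $t$. With probability at least $0.9$, a given tree leaves $Z_r+[0,\rho_t]^d$ uncut at budget $\tau_t$. All these decoys then lie in the block of $X_t$.

For an ordinary time $u<t$, use (1) and integrate over the first coordinate of $U_u$:
$$\mathbb P\big(X_u\in B_{\tau_t}(X_t)\big)\le\mathbb Ee^{-2\tau_t|X_u-X_t|}\le\frac1{\tau_t\rho_u}=\frac{\tau_u}{b\tau_t}.$$
The block therefore contains at most $t\gamma_t/b\le t/(br^2)$ earlier ordinary points in expectation. By Markov's inequality, it contains $t/(2r)$ or more of them with probability at most $2/(br)$.

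For large $r$, each tree thus has a positive output with probability at least $0.8$, so $\mathbb E\hat Y_t\ge-0.2$. Since $f(X_t)=-1$, we get $r_t\ge0.64$. Hence $\limsup_nn^{-1}\sum_{t\le n}r_t\ge0.64\,\eta$. ∎

## E Proof of Theorem 3

**Upper bound.** Use the windows (6) and put $K=|\mathcal P(\tau)|$. At most $K$ windows are empty. By stationarity and Lemma 1,
$$nr_n\le\mathbb EK+Cn(1+\tau)^{-2s}+2\,\mathbb E\sum_{t\in S}\bar\varepsilon_t^2.\tag{7}$$
Also $|\tilde Y_t-f(X_t)|\le2+|\bar\varepsilon_t|$, so (5) gives $r_n\le C$ for every $\tau$. We may therefore assume $\tau\ge1$.

Condition on the tree and fix a block $B$, with $n_B$ visits before time $2n$. Number the visits in $S$ by $a=0,1,\dots$. The window of visit $a$ contains the $a$ earlier visits in $S$ and the last $b_a$ visits before time $n$. The sequence $b_a$ is nonincreasing, and we extend it by zeros.

Let $V_a$ be the noise sum over the first $a$ visits in $S$, stopped when the visits end. Let $V'_b$ be the noise sum over the last $b$ visits before $n$. For a nonempty window, $\bar\varepsilon_t=(V_a+V'_{b_a})/(a+b_a)$.

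The sequence $V_a$ is a martingale with $\mathbb EV_a^2\le\mathbb E\min\{a,n_B\}$. Hence
$$\sum_{a\ge1}\frac{\mathbb EV_a^2}{a^2}\le2+\mathbb E\log(1+n_B).$$

The backward sums need not form a martingale. With $\xi_i$ as in Appendix B, put
$$W=\sum_{1\le i\le i'}(i')^{-3}\exp\Big(\frac{(\xi_i+\dots+\xi_{i'})^2}{4(i'-i+1)}\Big).$$
Each sum $\xi_i+\dots+\xi_{i'}$ is sub-Gaussian with variance proxy $i'-i+1$. So each exponential has mean at most $\sqrt2$, and $\mathbb EW\le3$. It follows that
$$(V'_b)^2\le bZ\ \text{ for all }b,\qquad Z:=4\log\big(W(1+n_B)^3\big),\qquad\mathbb EZ\le C\big(1+\mathbb E\log(1+n_B)\big).$$

Next we show that $\sum_{a:\,b_a\ge1}b_a/(a+b_a)^2\le3$. Let $a^*$ be the least $a$ with $b_a\le a$. If $a^*=0$, the sum is empty. Otherwise $b_a\ge a^*$ for $a<a^*$, and $b_a\le a^*$ for $a\ge a^*$. The sum is then at most $1+a^*\sum_{a\ge a^*}a^{-2}\le3$.

So $B$ contributes at most $C(1+\mathbb E\log(1+n_B))$ to the last term of (7). Since $\sum_Bn_B\le2n$, the total is at most $C\{K+K\log(1+2n/K)\}$. This expression is increasing and concave in $K$, and $\mathbb EK\le C\tau^d$. Jensen's inequality completes the upper bound.

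**Lower bound, bias.** Take two points at distance $\delta=c/(1+\tau)$, with $c$ so small that a tree leaves them together with probability at least $1/2$. Let the features be i.i.d. uniform on these points. Choose $f\in\mathcal H(s,L)$ with values $\pm\beta$ there, where $\beta=\min\{1,L\delta^s/2\}$, and use no noise.

Given that a tree leaves the points together, its output is independent of $f(X_n)$. Hence $\mathbb E[\hat Y_n\operatorname{sign}f(X_n)]\le\beta/2$, and
$$r_n\ge\beta^2/4\ge c(1+\tau)^{-2s}.$$

**Lower bound, variance.** By Lemma 1, there is a constant $A$ with $\mathbb P(\operatorname{diam}B_\tau(x)\ge A/\tau)\le1/2$ for all $x$. If $\tau<A$, the bias bound suffices. Otherwise, choose $k$ points at mutual distances at least $A/\tau$, where $2\le k\le n$ and $k\asymp\min\{\tau^d,n\}$. Put $m=\lceil2n/k\rceil\in[2,n]$.

Let the stream cycle through these points, staying $m$ steps at each, with a uniformly random phase. Take $f=0$ and independent fair signs as labels. This stream belongs to $\mathcal S$. Since $(k-1)m\ge n$, the number $a$ of earlier visits to $X_n$ is uniform on $\{0,\dots,m-1\}$.

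Let $F$ be the fraction of trees that isolate $X_n$ from the other $k-1$ points. Given the features, $\mathbb EF^2\ge1/4$. If $a\ge1$, each of the $a$ earlier visits has weight at least $F/a$ in $\hat Y_n$. Therefore
$$r_n\ge\frac1m\sum_{a=1}^{m-1}\frac1{4a}\ge\frac{\log m}{4m}.$$
This has order $(\tau^d/n)\log(2+n/\tau^d)$ when $\tau^d\le n$, and order $1$ otherwise. ∎

## F Proof of Theorem 4

**Part (a).** Condition on the tree, and regard blocks at different levels as different. Suppose that $B\in\mathcal P_j$ supplies the output at time $t$. Then the sub-block of $\mathcal P_{j+1}$ containing $X_t$ has fewer than $m_{j+1}\le4m_j$ earlier points. So $B$ is used at most $4\kappa_B\min\{n_B,m_j\}$ times up to time $n$. Each use has squared bias at most $L^2(\operatorname{diam}B)^{2s}$.

Let $\xi_i$ be the noise at the $i$-th visit to $B$ up to time $n$, extended by zeros. Put $D_l=\sum_{i\le l}\xi_i/\max\{i,m_j\}$. Summation by parts gives $|\xi_1+\dots+\xi_N|/N\le2\max_l|D_l|$ for every $N\ge m_j$. By Doob's inequality,
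$$\mathbb E\max_{N\ge m_j}\Big(\frac{\xi_1+\dots+\xi_N}N\Big)^2\le16\,\mathbb E\sum_{i\le n_B}\frac1{\max\{i,m_j\}^2}\le\frac{32}{m_j}\,\mathbb E\min\Big\{1,\frac{n_B}{m_j}\Big\}.$$
Multiply by the bound $4\kappa_Bm_j$ on the number of uses, add the bias, and average over the tree:
$$\sum_{t\le n}r_t\le1+C\,\mathbb E\sum_j\sum_{B\in\mathcal P_j}\kappa_B(1+2^j\operatorname{diam}B)^2\min\{1,4^{-js}n_B\}.$$
The minimum is at most the sum of $\min\{1,4^{-js}n_Q\}$ over the cubes $Q\in\mathcal D_j$ meeting $B$. Now condition on the stream and apply (4). Since $\Psi\ge1$, this proves (a).

**Part (b).** We build a multiscale prior whose gradients at different scales have disjoint supports. This keeps the construction valid at $s=1$.

*Step 1: heavy cubes.* Call $Q\in\mathcal D_j$ *heavy* if $n_Q\ge4^{js}$. The heavy cubes form a finite set $\mathcal T$ that contains the root and is closed under taking ancestors. There are at most $2^d|\mathcal T|$ maximal non-heavy cubes. Each of them, together with its descendants, contributes at most $(1-4^{-s})^{-1}$ to $\Psi$. Hence $\Psi\le C|\mathcal T|$.

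*Step 2: free shells.* Fix an integer $q$ such that $[0,2^q-4]$ contains at least $2\cdot3^d$ multiples of $6$. For a heavy $Q\in\mathcal D_j$, put $\rho_Q(x)=2^{j+q}\operatorname{dist}_\infty(x,Q)$ on $\mathbb R^d$. For each of these multiples $a$, consider the shell $\{a\le\rho_Q\le a+1\}$.

Say that a heavy cube of level $j+q$ *blocks* the shell if it lies within sup-distance $2^{-j-q}$ of it. On such a cube, $a-2\le\rho_Q\le a+3<2^q$. So it blocks at most one shell of $Q$, and it does so for at most $3^d$ cubes $Q$. By double counting, at most $|\mathcal T|/2$ heavy cubes have all their shells blocked.

Among the remaining heavy cubes, keep the most common residue of the level modulo $q$. This gives a family $\mathcal A$ with $|\mathcal A|\ge|\mathcal T|/(2q)$. For each $Q\in\mathcal A$, of level $j$, choose an unblocked shell with parameter $a$ and set
$$\varphi_Q=2^{-js}\min\{1,(a+1-\rho_Q)_+\}.$$
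This function equals $2^{-js}$ on $Q$, is $2^{q+j(1-s)}$-Lipschitz, and is locally constant off its shell. Its closed support lies at sup-distance less than $2^{-j}$ from $Q$. Thus each point lies in at most $3^d$ supports of any one level.

Chosen shells of different levels are disjoint. Indeed, a member of $\mathcal A$ of level greater than $j$ lies in a heavy cube of level $j+q$. Its shell is within sup-distance $2^{-j-q}$ of that cube, and so misses every unblocked shell of level $j$.

*Step 3: the prior.* For signs $\omega=(\omega_Q)_{Q\in\mathcal A}$, put $f_\omega=\alpha\sum_Q\omega_Q\varphi_Q$. Let $\delta=|x-x'|>0$. The levels with $2^{-j}\le\delta$ contribute at most $C\alpha\delta^s$ to $|f_\omega(x)-f_\omega(x')|$.

Near any point, at most one of the other levels is non-constant. Their sum is therefore Lipschitz with constant $\alpha3^d2^q\delta^{s-1}$, and it also contributes at most $C\alpha\delta^s$. For a small constant $\alpha$, we thus have $f_\omega\in\mathcal H(s,L)$ and $|f_\omega|\le1/2$. Draw $\omega$ uniformly and, given $\omega$, draw independent labels $\pm1$ with means $f_\omega(x_t)$.

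*Step 4: information.* The Bayes rule outputs $\bar f_t=\mathbb E[f_\omega(x_t)\mid Y_{1:t-1}]\in[-1/2,1/2]$. The Kullback–Leibler divergence between signs with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. By the chain rule for mutual information,
$$\sum_{t\le n}\mathbb E\big(\bar f_t-f_\omega(x_t)\big)^2\ge\tfrac34\,I(\omega;Y_{1:n}).$$
Order $\mathcal A$ by nondecreasing level, and put $\zeta_Q=\mathbb E[\omega_Q\mid Y_{1:n},(\omega_{Q'})_{Q'<Q}]$. The chain rule and Pinsker's inequality give $I(\omega;Y_{1:n})\ge\frac12\sum_Q\mathbb E\zeta_Q^2$.

For $Q\in\mathcal A$ of level $j$, consider the statistic
$$Z_Q=\frac1{n_Q}\sum_{t:\,x_t\in Q}\Big(Y_t-\alpha\sum_{Q'<Q}\omega_{Q'}\varphi_{Q'}(x_t)\Big).$$
By independence of the signs, $\mathbb E\zeta_QZ_Q=\mathbb E\omega_QZ_Q=\alpha2^{-js}$. The bumps that were not subtracted have total height at most $C2^{-js}$. Since $Q$ is heavy,
$$\mathbb EZ_Q^2\le n_Q^{-1}+C4^{-js}\le C'4^{-js}.$$
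The Cauchy–Schwarz inequality now gives $\mathbb E\zeta_Q^2\ge\alpha^2/C'$.

The cumulative Bayes risk is therefore at least $c|\mathcal A|\ge c'\Psi$. Every rule incurs at least this risk for some $\omega$.

**Part (c).** Take $g$ as in Lemma 3, and put $h_u=|f-g|(X_u)\le2$. The output is linear in the labels $Y_u=(g(X_u)+\varepsilon_u)+(f-g)(X_u)$. By the proof of (a), the first part estimates $g$ with cumulative risk $o(n)$. It remains to bound $\sum_t\bar h_t^2$, where $\bar h_t$ is the mean of the $h_u$ in the block used at time $t$.

Write $G_A=\sum_{u\le n}h_u\mathbf 1\{X_u\in A\}$. If $B\in\mathcal P_j$ is used at time $t$, then
$$\bar h_t^2\le4\min\{1,4^{-js}G_B\}^2\le4\nu_B\sum_{Q\in\mathcal D_j:\,Q\cap B\ne\emptyset}\min\{1,4^{-js}G_Q\}^2.$$
The block is used at most $8\kappa_B4^{js}$ times. By (4), conditionally on the stream,
$$\mathbb E\sum_{t\le n}\bar h_t^2\le C\sum_j\sum_{Q\in\mathcal D_j}\min\{4^{js},4^{-js}G_Q^2\}=C\sum_{u\le n:\,h_u>0}h_u\sum_j\min\{v_{j,u}^{-1},v_{j,u}\}.$$
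Here $v_{j,u}=4^{-js}G_Q$ for the cube $Q\in\mathcal D_j$ containing $X_u$. Since $v_{j+1,u}\le4^{-s}v_{j,u}$, the inner sum is at most $2/(1-4^{-s})$. Together with $h_t^2\le2h_t$, this gives
$$\limsup_n\frac1n\sum_{t\le n}r_t\le C\limsup_n\int|f-g|\,d\mu_n,$$
where $C$ does not depend on $g$. By Lemma 3, the right side can be made arbitrarily small. ∎
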